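# Control Variates and the Efficiency Bound for Unbiased Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much variance can be removed from an off-policy estimator that must stay exactly unbiased. Vlassis et al. (2021) solved this problem for slates within a class generated by one control variate per slot. We solve it over all unbiased estimators and in any dominated statistical model, under a mild integrability condition. A single cross-fitted control variate estimator is unbiased and has the least possible asymptotic variance at every distribution in the model. Thus a uniformly minimum variance unbiased estimator, which rarely exists in finite samples, always exists to first order. Its variance is a Cramér–Rao bound computed with a Zariski tangent space. We evaluate this bound for slate bandits and for Markov decision processes. With discrete contexts, unbiasedness is generically free under an additive logit model, but under an additive probit model it forces variance exponential in the number of slots. In a Markov decision process, an unbiased estimator can discard past importance ratios at atoms of the state distribution and nowhere else.

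## 1 Introduction

A recommender system typically fills several slots on a page and observes one response to the resulting *slate*. New policies for filling the slots are proposed faster than they can be tested on users, so they are screened on the logs of an earlier policy. This is *off-policy evaluation* (OPE). When the logging probabilities are known, importance sampling (IS) is exactly unbiased. That property matters when many estimates are later averaged, across days, markets or gradient steps, since averaging does not remove bias.

The variance of IS, however, grows exponentially with the number of slots or decision stages. Structural assumptions can reduce it greatly, but the estimators that exploit them are usually biased. For additive rewards, the pseudoinverse (PI) estimator of Swaminathan et al. (2017) is an exception. Vlassis et al. (2021) improved PI by subtracting one control variate per slot, and showed that a cyclic three-fold split attains the best variance in that class with no bias. They left open which further control variates should be used. Behind this lies a general question: what is the best variance of *any* unbiased estimator, and which modeling assumptions can such an estimator exploit?

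In this paper we answer the question for arbitrary dominated models. We allow control variates that depend on several observations, and use them to define a bound $V^{\mathrm u}$. Every unbiased estimator has variance at least $V^{\mathrm u}/n$ at every sample size $n$ (Lemma 1). One unbiased estimator attains the bound asymptotically at all distributions at once (Theorem 1). This needs no smoothness, convexity or completeness of the model. On a finite sample space the estimator is explicit, and $V^{\mathrm u}$ depends on the model only through the polynomial equations it satisfies (Theorem 2).

We then compute the bound for slate bandits with any given set of allowed mean-reward vectors (Theorem 3), classify the link functions for which unbiasedness is free (Theorem 4), and treat Markov decision processes (Theorem 6). The bound ranges from the semiparametric efficiency bound all the way to the variance one would have with no assumptions.

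### 1.1 Related work

Doubly robust (DR) estimators add control variates to IS (Dudík et al., 2011; Jiang and Li, 2016; Thomas and Brunskill, 2016). Su et al. (2020) give a slate version, and Jeunen and Gupta (2026) compare additive control variates with self-normalization. Aronow and Middleton (2013) and Wu and Gagnon-Bartsch (2018) keep such adjustments unbiased in randomized experiments. In these works each control variate is a function of one observation. Grünewälder and Obermayer (2011) recombine trajectories to obtain unbiased on-policy value estimates in finite chains. Kallus and Uehara (2020) derive the OPE efficiency bounds with and without the Markov property, and attain them with estimators that need not be unbiased. Hill et al. (2017) use a probit model for slates, and Farrell et al. (2020) study inference when model coefficients vary with the context.

The theory of unbiased estimation is classical. Halmos (1946) and Hoeffding (1948) developed U-statistics. Lehmann and Scheffé (1950) characterized optimality through unbiased estimators of zero, and Barankin (1949) and Stein (1950) found the least variance at one given distribution. Bahadur (1957) showed that uniformly best estimators exist for all estimable parameters essentially only when there is a complete sufficient statistic. Hoeffding (1977) and Lei and Wooldridge (2022) describe unbiased estimators under moment restrictions. The use of polynomial ideals in this subject goes back to Kagan and Palamodov (1967) and Linnik (1968).

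The closest results concern asymptotics. Portnoy (1977) proved that best unbiased estimators are efficient in full exponential families. Pfanzagl (1993) showed that they can be inefficient elsewhere, and Mattner (1996) showed that this happens generically, because the order statistic is generically complete. So the possibility of a gap is known. To our knowledge, its exact size in a general model, the existence of one estimator that attains it everywhere, and the OPE formulas below are new. Our lower bounds for continuous contexts and states are related in spirit to the impossibility results of Robins and Ritov (1997) and Shah and Peters (2020). The latter also hide dependence in the fine structure of a continuous variable.

## 2 Setup and Notation

We observe $Z_1,\dots,Z_n$, independent draws from an unknown $P$ in a model $\mathcal P$. The sample space is standard Borel, and all members of $\mathcal P$ have densities with respect to one σ-finite measure. Expectations without a subscript are under $P$, and $\mathbb E_n$ is the sample average.

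Fix sets $\mathcal P_1\subseteq\mathcal P_2\subseteq\cdots$ with union $\mathcal P$. A *statistic of degree $m$* is a measurable function $T(z_1,\dots,z_m)$ such that
$$\lim_{b\to\infty}\ \sup_{P\in\mathcal P_r}\mathbb E_P\big[T^2\,1\{|T|>b\}\big]=0\qquad\text{for every } r. \tag{1}$$
All estimators below are understood to be statistics. Bounded functions always satisfy (1). If every member of $\mathcal P$ has a bounded density relative to some $P_\circ\in\mathcal P$, we take $\mathcal P_r=\{P:dP/dP_\circ\le r\}$, and (1) says only that $T$ has finite variance throughout the model. This is the case in all our OPE applications. Randomized estimators need no separate treatment, since averaging out the randomization preserves the mean and cannot increase the variance.

A statistic $T$ is *unbiased* for $\theta:\mathcal P\to\mathbb R$ if $\mathbb E_P[T]=\theta(P)$ for all $P\in\mathcal P$. We assume that one unbiased statistic $\Gamma$ exists. A *control variate* is a statistic $h$, of any degree, with $\mathbb E_P[h]=0$ for all $P\in\mathcal P$.

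In slate OPE there are $K\ge2$ slots with $d_k\ge2$ actions in slot $k$, and the set of slates is $\mathcal A=\prod_k\{1,\dots,d_k\}$. An observation $Z=(X,A,R)$ consists of a context, a slate and a reward in $\{0,1\}$. The logging policy $\mu(a\mid x)$ is known and bounded away from zero. It need not be factored. For a target policy $\pi$ we write
$$\rho=\frac{\pi(A\mid X)}{\mu(A\mid X)},\qquad f(x,a)=\mathbb E[R\mid X=x,A=a],\qquad \bar f(x)=\sum_a\pi(a\mid x)f(x,a),$$
and $\sigma^2=f(1-f)$. The estimand is $\theta=\mathbb E[\bar f(X)]$, and we may take $\Gamma=\rho R$.

## 3 The Class of All Control Variates

Define the *linear part* of a statistic $T$ of degree $m$, and its variance, by
$$\dot T(z)=\sum_{i=1}^m\big(\mathbb E[T\mid Z_i=z]-\mathbb E[T]\big),\qquad V_P(T)=\mathbb E[\dot T(Z)^2].$$
The linear part depends on $P$. It does not change when $T$ is symmetrized or given extra unused arguments, so the linear parts of control variates form a vector space. Let $\mathcal N_P$ be its closure in $L^2_0(P)$, the space of centered square-integrable functions. We call
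$$\mathcal T_P=\mathcal N_P^{\perp}\subseteq L_0^2(P)$$
the *Zariski tangent space* of the model at $P$. Theorem 2 explains the name. Let $\psi_P$ be the projection of $\dot\Gamma$ onto $\mathcal T_P$, and set
$$V^{\mathrm u}(P)=\mathbb E[\psi_P^2].$$
Two unbiased statistics differ by a control variate, so neither object depends on the choice of $\Gamma$. All proofs are in Section 8.

**Lemma 1 (Exact variance decomposition).** *We have $V^{\mathrm u}(P)=\inf\{V_P(T):T\text{ unbiased}\}$. Every unbiased $T$ of degree $n$ satisfies*
$$\operatorname{Var}(T)=\frac{V^{\mathrm u}(P)}{n}+\mathbb E\big[(T-\theta-\mathbb E_n[\psi_P])^2\big].$$

For comparison, let $\mathcal S_P$ be the usual tangent space. It is the closed linear span of the scores of paths from $P$ that are differentiable in quadratic mean and stay in some $\mathcal P_r$. Let $V^{\mathrm{eff}}(P)$ be the corresponding semiparametric efficiency bound.

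**Lemma 2 (The price of unbiasedness).** *We have $\mathcal S_P\subseteq\mathcal T_P$ and*
$$V^{\mathrm u}(P)-V^{\mathrm{eff}}(P)=\operatorname{dist}(\psi_P,\mathcal S_P)^2 .$$
*If $\mathcal P$ is convex and each of its members has a bounded density relative to $P$, then $\mathcal S_P=\mathcal T_P$.*

The additive-reward model is convex. Models with a nonlinear link or a Markov property generally are not, and there the two bounds can differ.

## 4 Attaining the Bound Without Bias

### 4.1 Arbitrary Models

The statistics that approach the infimum in Lemma 1 depend on the unknown $P$. We will show that one countable list of symmetric unbiased statistics $T_1,T_2,\dots$ satisfies
$$\inf_l V_P(T_l)=V^{\mathrm u}(P)\qquad\text{for every }P\in\mathcal P. \tag{2}$$
It remains to choose from the list using data. For symmetric $T$ of degree $m$, the variance $V_P(T)$ is the mean of
$$T^\sharp=m^2\,T(z_1,\dots,z_m)\big[T(z_1,z_{m+2},\dots,z_{2m})-T(z_{m+1},\dots,z_{2m})\big].$$
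Let $U_{\mathcal D}(T)$ be the average of $T$ over all $m$-element subsets of a subsample $\mathcal D$. We use the cyclic split of Vlassis et al. (2021), with fold indices taken modulo 3.

1. Form disjoint folds $\mathcal D_0,\mathcal D_1,\mathcal D_2$, each of size $N=\lfloor n/3\rfloor$.
2. On fold $j$, estimate $V_P(T_l)$ for each $l\le J_N$ by averaging $T_l^\sharp$ over disjoint blocks. Let $\hat l_j$ be the first index with the smallest estimate.
3. Return $\hat\theta_n=\frac13\sum_{j}U_{\mathcal D_j}(T_{\hat l_{j+1}})$.

When $n$ is too small for step 2, we return $\Gamma$.

**Theorem 1 (An asymptotically uniformly best unbiased estimator exists).** *For every model and estimand as in Section 2, there are a list satisfying (2) and a sequence $J_N\to\infty$ such that, for every $P\in\mathcal P$,*
$$\mathbb E[\hat\theta_n]=\theta\ \text{ for all } n\ge\deg\Gamma,\qquad n\operatorname{Var}(\hat\theta_n)\to V^{\mathrm u}(P),\qquad \sqrt n(\hat\theta_n-\theta)\to_d\mathcal N(0,V^{\mathrm u}(P)).$$

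By Lemma 1, the variance of $\hat\theta_n$ is at most that of any unbiased competitor plus $o(1/n)$, even if the competitor is tuned to the true $P$. Any other unbiased sequence that attains the bound differs from $\hat\theta_n$ by $o(n^{-1/2})$ in $L^2$.

### 4.2 Finite Sample Spaces

For a set $\mathcal F\subseteq\mathbb R^M$ and a point $y\in\mathcal F$, the Zariski tangent space of algebraic geometry is
$$\operatorname{Tan}(\mathcal F,y)=\{t:\ \nabla\Pi(y)\cdot t=0\ \text{ for every polynomial }\Pi\text{ vanishing on }\mathcal F\}.$$
On a finite sample space we identify $P$ with its vector $p$ of cell probabilities.

**Theorem 2 (Finitely many control variates suffice).** *Let the sample space be finite. There is a finite vector $h=(h_1,\dots,h_J)$ of control variates whose linear parts span $\mathcal N_P$ at every $P\in\mathcal P$. If $P$ has full support, then*
$$\mathcal T_P=\{S:\ (p_zS(z))_z\in\operatorname{Tan}(\mathcal P,p)\}.$$
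*Take $\Gamma$ and $h$ symmetric and of a common degree. Let $\hat\Sigma_j$ and $\hat c_j$ be $\mathbb E[\dot h\dot h^\top]$ and $\mathbb E[\dot h\dot\Gamma]$, computed with the empirical distribution of $\mathcal D_j$ in place of $P$. Set $\hat\beta_j=(\hat\Sigma_j+N^{-1/2}I)^{-1}\hat c_j$. Then*
$$\hat\theta_n=\tfrac13\textstyle\sum_jU_{\mathcal D_j}(\Gamma-\hat\beta_{j+1}^\top h)$$
*is unbiased, and $\operatorname{Var}(\hat\theta_n)=V^{\mathrm u}(P)/n+O(n^{-2})$ at every $P\in\mathcal P$.*

So the regression recipe of Vlassis et al. becomes optimal among all unbiased estimators once it is given the right control variates. These are generators of the polynomial equations of the model. To count the dimensions that remain, we use a standard fact. The *transcendence degree* of a family of analytic functions is the largest number of them that satisfy no nonzero polynomial equation.

**Lemma 3 (Generic dimension).** *Let $y:O\to\mathbb R^M$ be real-analytic on a connected open set, and let its coordinates have transcendence degree $\kappa$. Then $\dim\operatorname{Tan}(y(O),y(\eta))\ge\kappa$ for every $\eta\in O$, with equality for almost every $\eta$.*

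**Corollary 1 (Unbiasedness is free exactly for algebraic models).** *Let $\mathcal P=\{p_\eta:\eta\in O\}$ have positive analytic cell probabilities, with $O$ connected and open. Then $V^{\mathrm u}$ equals the Cramér–Rao bound for every estimable $\theta$, at almost every $\eta$, if and only if the transcendence degree of the cell probabilities equals the maximal rank of their Jacobian.*

The condition holds for every rational parametrization. This includes finite mixtures, low-rank reward models and finite partially observed decision processes.

## 5 Optimal Unbiased Estimators for Slates

### 5.1 General Reward Restrictions

Fix a probability measure $\nu$ on the context space. Its *atoms* are the points of positive mass. Fix any nonempty set $\mathcal F\subseteq(0,1)^{\mathcal A}$. In the model $\mathcal P(\mathcal F)$, the context has an unknown bounded density with respect to $\nu$, and $x\mapsto f(x)=f(x,\cdot)$ is an unknown measurable map into $\mathcal F$.

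For a context $x$ and a subspace $L\subseteq\mathbb R^{\mathcal A}$, define
$$v_x(L)=\min_{w\in\mathbb R^{\mathcal A}}\Big\{\sum_a\mu(a\mid x)\sigma^2(x,a)w_a^2\ :\ \sum_a\mu(a\mid x)w_at_a=\sum_a\pi(a\mid x)t_a\ \ \forall t\in L\Big\}. \tag{3}$$

**Lemma 4 (Optimal weights).** *The minimizer in (3) has the form $w=t^*/\sigma^2$ with $t^*\in L$. If $v_x(L,a)$ denotes the minimum when the target selects the slate $a$, then*
$$\sum_a\mu(a\mid x)\,\frac{v_x(L,a)}{\sigma^2(x,a)}=\dim L. \tag{4}$$

Thus $\dim L$ is the factor by which reward noise is amplified, on average over target slates. Write $\operatorname{Lin}(\mathcal F)$ for the span of the differences of elements of $\mathcal F$.

**Theorem 3 (The bound for contextual bandits).** *Let*
$$L_x=\begin{cases}\operatorname{Tan}(\mathcal F,f(x))&\text{if $x$ is an atom},\\ \operatorname{Lin}(\mathcal F)&\text{otherwise},\end{cases}$$
*and let $w_x$ solve (3) for $L_x$. In the model $\mathcal P(\mathcal F)$,*
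$$\psi_P=\bar f(X)-\theta+w_X(A)\big(R-f(X,A)\big),\qquad V^{\mathrm u}=\operatorname{Var}(\bar f(X))+\mathbb E[v_X(L_X)].$$

An unbiased estimator can therefore use polynomial restrictions at contexts that recur, and only affine restrictions elsewhere. If $L_x=\mathbb R^{\mathcal A}$, then $w_x=\pi/\mu$ and we are back at the variance of DR with no reward model. For additive rewards, $L_x$ is the space of additive functions in both cases, and $w_x$ is a generalized least squares weight. It is the PI weight when $\sigma^2$ does not depend on the slate.

### 5.2 Rewards That Are Additive After a Link

Let $\mathcal H_j$ be the span of the functions on $\mathcal A$ that depend on at most $j$ slots. Its dimension is
$$M_j=\sum_{S\subseteq\{1,\dots,K\},\,|S|\le j}\ \prod_{k\in S}(d_k-1).$$
A *link* is a real-analytic map $g$ from an open interval $I$ into $(0,1)$ whose derivative never vanishes. It defines
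$$\mathcal F_g=\{g\circ u:\ u\in\mathcal H_1,\ u(\mathcal A)\subset I\}.$$
The semiparametric bound for this model is given by the formula of Theorem 3 with the ordinary tangent space $g'(u)\mathcal H_1$ in place of $L_x$. That space has dimension $M_1$ for every link.

Let $\kappa$ be the transcendence degree of the functions $u\mapsto g(u(a))$, $a\in\mathcal A$. By Lemma 3, it is the generic dimension of $L_x$ at an atom. We say that $g$ has an *algebraic addition theorem* if, for some $c\in I$, the functions $g(c+z)$, $g(c+z')$ and $g(c+z+z')$ satisfy a nonzero polynomial equation near $z=z'=0$.

**Theorem 4 (Classification of links).**

*(a) $\operatorname{Lin}(\mathcal F_g)=\mathcal H_j$ if $g$ is a polynomial of degree $j$, and $\operatorname{Lin}(\mathcal F_g)=\mathbb R^{\mathcal A}$ if $g$ is not a polynomial.*

*(b) $\kappa\ge M_1$, with equality if and only if $g$ has an algebraic addition theorem.*

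*(c) For each link, either $\kappa=|\mathcal A|$ for all $K$ and $d_1,\dots,d_K$, or there is a $D$ such that $\kappa\le M_D$ for all of them. In the second case, if all $d_k$ equal a fixed $d$, then $\kappa$ is a polynomial in $K$ for large $K$.*

*(d) The probit and complementary log-log links have $\kappa=|\mathcal A|$. The link $\exp(-z^j)$ on $z>0$ has $\kappa=M_j$.*

By a theorem of Weierstrass (see Phragmén, 1885), a function with an algebraic addition theorem is algebraic in $z$, in an exponential, or in an elliptic function. The identity, log and logit links qualify, as does the cascade link $1-e^{-z}$. For these, unbiasedness costs nothing asymptotically at atoms, for almost every $u$ and every target. For probit, an unbiased estimator gains nothing at all from the model.

The table gives the generic value of the factor (4) for ten slots with ten actions each.

| Link | Semiparametric bound | Unbiased, discrete contexts | Unbiased, continuous contexts |
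|---|---|---|---|
| identity | 91 | 91 | 91 |
| log, logit, cascade | 91 | 91 | $10^{10}$ |
| $\exp(-z^2)$ | 91 | 3736 | $10^{10}$ |
| probit, complementary log-log | 91 | $10^{10}$ | $10^{10}$ |

One might attribute the last column to the freedom of $f$ to vary arbitrarily with $x$. The same loss occurs in ordinary logistic regression.

**Theorem 5 (A parametric reward model need not help).** *Let $X$ have an unknown bounded density on $[0,1]$. Let $f(x,a)=g(u(a)+x\,u'(a))$, with $g$ logistic and $u,u'\in\mathcal H_1$ unknown. Every estimator that is unbiased in this model is unbiased for all reward functions, and*
$$V^{\mathrm u}=\operatorname{Var}(\bar f(X))+\mathbb E[\rho^2\sigma^2(X,A)].$$

## 6 Optimal Unbiased Estimators for Sequential Decisions

Now an observation is a trajectory $(X_1,A_1,R_1,\dots,X_H,A_H,R_H,X_{H+1})$ with binary rewards. The first state has an unknown bounded density with respect to $\nu$. Given the past, $(R_t,X_{t+1})$ has an unknown bounded density $p_t(\cdot\mid X_t,A_t)$ with respect to counting measure times $\nu$. The policies $\mu_t$ and $\pi_t$ are known and Markov, with $\mu_t$ bounded away from zero. The estimand is $\theta=\mathbb E_\pi[\sum_tR_t]$.

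Let $Q_t$ and $\bar Q_t$ be the action-value and state-value functions of $\pi$, with $\bar Q_{H+1}=0$. Put
$$\varepsilon_t=R_t+\bar Q_{t+1}(X_{t+1})-Q_t(X_t,A_t),\qquad \rho_t=\frac{\pi_t(A_t\mid X_t)}{\mu_t(A_t\mid X_t)},\qquad\rho_{s:t}=\prod_{u=s}^t\rho_u .$$
Let $\omega_1=1$. For $s\ge2$ and an atom $x$, let $\omega_s(x)=P_\pi(X_s=x)/P(X_s=x)$, with $0/0=0$. Finally, let $\tau(t)$ be the largest $s\le t$ such that $s=1$ or $X_s$ is an atom.

**Theorem 6 (The bound for Markov decision processes).** *We have*
$$\psi_P=\bar Q_1(X_1)-\theta+\sum_{t=1}^H\omega_{\tau(t)}(X_{\tau(t)})\,\rho_{\tau(t):t}\,\varepsilon_t,$$
*and hence*
$$V^{\mathrm u}=\operatorname{Var}(\bar Q_1(X_1))+\sum_{t=1}^H\mathbb E\big[\omega_{\tau(t)}(X_{\tau(t)})^2\,\rho_{\tau(t):t}^2\,\varepsilon_t^2\big].$$

If $\nu$ is purely atomic, this is the Markov efficiency bound of Kallus and Uehara (2020), which Theorem 1 then attains with no bias. If $\nu$ has no atoms, it is their bound for *non-Markov* processes. For example, take uniform logging, a deterministic target, transitions that ignore the action, and rewards that are independent fair coins. The two values are then $H|\mathcal A|/4$ and $\sum_{t\le H}|\mathcal A|^t/4$.

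## 7 Conclusions and Discussion

We determined the least asymptotic variance compatible with exact unbiasedness, and showed that cross-fitted control variates attain it throughout any dominated model. An assumption helps an unbiased estimator only through the control variates it creates. In OPE, these are determined by the polynomial equations of the reward model and by the atoms of the context or state distribution.

**Future Work.** Our lower bounds hold at every fixed sample size. The upper bounds are asymptotic for a fixed model, and we do not control how large $n$ must be as $K$ or $H$ grows. The list in Theorem 1 comes from a covering argument, although Theorem 2 and the proofs of Theorems 3 and 6 exhibit the relevant control variates. Finding short lists of low degree is the main step toward practical use. It would also be interesting to describe all links in the polynomial case of Theorem 4(c).

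**Societal Impacts.** Unbiasedness is an appealing requirement when policies are audited. Our results show that it can be free or can make evaluation extremely noisy, depending on modeling choices that look interchangeable. In the second case, accepting a small bias may detect a harmful policy much sooner. An estimator that beats the DR variance also relies on its model, and its unbiasedness can fail if the model is wrong.

## 8 Proofs of the main results

*Proof of Lemma 1.* The unbiased statistics are exactly those of the form $\Gamma-h$ with $h$ a control variate. So the infimum is the squared distance from $\dot\Gamma$ to $\mathcal N_P$, which is $V^{\mathrm u}$. For unbiased $T$ of degree $n$,
$$\mathbb E\big[(T-\theta)\,\mathbb E_n[\psi_P]\big]=\tfrac1n\mathbb E[\dot T\psi_P]=\tfrac1n\mathbb E[\dot\Gamma\psi_P]=V^{\mathrm u}/n .$$
The second moment of $\mathbb E_n[\psi_P]$ is also $V^{\mathrm u}/n$. Expanding the square gives the identity. ∎

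*Proof of Lemma 2.* Take a path in $\mathcal P_r$ with score $S$ and a statistic $T$ of degree $m$. Let $p_t$ be the joint density of $m$ observations. Then
$$\frac{\mathbb E_t[T]-\mathbb E_0[T]}t=\int\frac{\sqrt{p_t}-\sqrt{p_0}}t\cdot T\big(\sqrt{p_t}+\sqrt{p_0}\big).$$
The first factor converges in $L^2$ to $\frac12\sum_iS(z_i)\sqrt{p_0}$. The second is bounded in $L^2$ by (1) and converges locally in measure, so it converges weakly to $2T\sqrt{p_0}$. The derivative is therefore $\mathbb E[\dot TS]$.

Taking $T$ to be a control variate shows that $S\in\mathcal T_P$. Taking $T=\Gamma$ shows that $\theta$ has derivative $\mathbb E[\psi_PS]$. So the efficient influence function is the projection of $\psi_P$ onto $\mathcal S_P$, which gives the formula.

In the convex case, the path $(1-t)P+tP'$ has score $dP'/dP-1$. A centered function orthogonal to all these scores has mean zero under every $P'\in\mathcal P$, so it is a control variate of degree one. Hence $\mathcal S_P^\perp\subseteq\mathcal N_P$. ∎

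*Proof of Theorem 1.* Let $T$ be symmetric of degree $m$. By (1) and $|ab|\le(a^2+b^2)/2$, the function $T^\sharp$ is uniformly integrable over each $\mathcal P_r$. Truncating it has two consequences. First, on $\mathcal P_r$ the map $P\mapsto V_P(T)=\mathbb E_P[T^\sharp]$ is a uniform limit of means of bounded functions, so it is continuous in total variation. Second, the block average $\hat V_N(T)$ of step 2 satisfies
$$\sup_{P\in\mathcal P_r}\mathbb E_P|\hat V_N(T)-V_P(T)|\to0 .$$

We now build the list. Each $\mathcal P_r$ is separable in total variation, because it embeds in a separable $L^1$ space. Fix $r$ and a rational $c$. As $T$ ranges over symmetric unbiased statistics, the open sets $\{P\in\mathcal P_r:V_P(T)<c\}$ cover $\{P\in\mathcal P_r:V^{\mathrm u}(P)<c\}$, by Lemma 1. By Lindelöf's theorem, countably many of them suffice. Collecting the corresponding statistics over all $r$ and $c$ gives (2).

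Let $m_l$ be the degree of $T_l$, and define
$$e(N,J)=\sup_{P\in\mathcal P_J}\sum_{l\le J}\Big(2\,\mathbb E_P|\hat V_N(T_l)-V_P(T_l)|+\frac{m_l^2\operatorname{Var}_P(T_l)}N\Big).$$
This tends to zero for each fixed $J$. Choose $J_N\to\infty$ so slowly that $e(N,J_N)\to0$ and, for large $N$, $2m_l\le N$ for all $l\le J_N$.

Put $\xi_j=U_{\mathcal D_j}(T_{\hat l_{j+1}})-\theta$. Given the other two folds, $\xi_j$ has mean zero, so $\hat\theta_n$ is unbiased. It satisfies (1) because it is dominated by a finite sum of absolute values of statistics. The variable $\xi_{j+1}$ does not involve $\mathcal D_j$, so $\mathbb E[\xi_j\xi_{j+1}]=0$. This covers all three pairs, and hence
$$\operatorname{Var}(\hat\theta_n)=\mathbb E[\xi_0^2]/3. \tag{5}$$

Let $\delta_c$ be the variance of the order-$c$ component in the Hoeffding decomposition of $T$. Then $\operatorname{Var}(T)=\sum_{c\ge1}\binom mc\delta_c$ and $\operatorname{Var}(U_{\mathcal D_0}(T))=\sum_{c\ge1}\binom mc^2\binom Nc^{-1}\delta_c$. Since $V_P(T)=m^2\delta_1$ and $\binom mc/\binom Nc\le(m/N)^2$ for $c\ge2$,
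$$N\operatorname{Var}(U_{\mathcal D_0}(T))\le V_P(T)+m^2\operatorname{Var}(T)/N. \tag{6}$$
The selected index satisfies
$$V_P(T_{\hat l_1})\le\min_{l\le J_N}V_P(T_l)+2\sum_{l\le J_N}|\hat V_N(T_l)-V_P(T_l)|.$$
Apply (6) conditionally on $\mathcal D_1$ and use (5). Once $P\in\mathcal P_{J_N}$, this gives
$$3N\operatorname{Var}(\hat\theta_n)\le\min_{l\le J_N}V_P(T_l)+e(N,J_N)\to V^{\mathrm u}(P).$$
Lemma 1 gives the matching lower bound, and shows that $\sqrt n(\hat\theta_n-\theta-\mathbb E_n[\psi_P])\to0$ in $L^2$. Normality follows from the central limit theorem. ∎

*Proof of Theorem 2.* Symmetric statistics of degree $m$ correspond one-to-one to homogeneous polynomials of degree $m$, through
$$\Pi_T(p)=\sum T(z_1,\dots,z_m)\,p_{z_1}\cdots p_{z_m}.$$
Control variates correspond to the polynomials that vanish on $\mathcal P$, and for these $\dot T(z)=\partial_z\Pi_T(p)$ at every $p\in\mathcal P$. By Hilbert's basis theorem, the ideal they generate is generated by finitely many of them, say $\Pi_{h_1},\dots,\Pi_{h_J}$. By the product rule, the gradient at $p\in\mathcal P$ of any element of the ideal is a linear combination of the gradients of these generators. This proves the first claim.

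The polynomial $\sum_zp_z-1$ vanishes on $\mathcal P$, and on its zero set every polynomial agrees with a homogeneous one. So $t\in\operatorname{Tan}(\mathcal P,p)$ exactly when $\sum_zt_z=0$ and $\sum_zt_z\dot h(z)=0$. This is the second claim.

Unbiasedness and (5) hold as before. Let $\Sigma$ and $c$ be the population values, and let $\beta^*=\Sigma^\dagger c$, so that $\Sigma\beta^*=c$. By the first claim,
$$V_P(\Gamma-\beta^\top h)=V^{\mathrm u}+(\beta-\beta^*)^\top\Sigma(\beta-\beta^*)\le V^{\mathrm u}+\|\Sigma^\dagger\|\,|\Sigma(\beta-\beta^*)|^2 .$$
Write $\lambda=N^{-1/2}$ and $\Delta=\hat\beta_1-\beta^*$. Let $\delta=|\hat p-p|$, where $\hat p$ is the empirical distribution of $\mathcal D_1$. The entries of $\Sigma$ and $c$ are polynomials in $p$, hence Lipschitz on the simplex. Therefore
$$(\hat\Sigma_1+\lambda I)\Delta=\hat c_1-c-(\hat\Sigma_1-\Sigma)\beta^*-\lambda\beta^*$$
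has norm at most $C(\delta+\lambda)$. Since $\hat\Sigma_1\succeq0$, we get $|\Delta|\le C(\delta+\lambda)/\lambda$. Consequently
$$|\Sigma\Delta|\le|(\hat\Sigma_1+\lambda I)\Delta|+\|\hat\Sigma_1-\Sigma+\lambda I\|\,|\Delta|\le C'(\delta+\lambda)^2/\lambda .$$
As $\mathbb E[\delta^4]=O(N^{-2})$, we have $\mathbb E|\Delta|^2=O(1)$ and $\mathbb E|\Sigma\Delta|^2=O(1/N)$. Now (5) and (6) give $3N\operatorname{Var}(\hat\theta_n)\le V^{\mathrm u}+O(1/N)$, and Lemma 1 gives the lower bound. ∎

*Proof of Lemma 3.* Analytic functions on $O$ form an integral domain, so the polynomials vanishing on $y(O)$ form a prime ideal. By the Jacobian criterion in characteristic zero, the Jacobian matrix of a set of generators has rank $M-\kappa$ over the field $\mathbb R(y_1,\dots,y_M)$. So all larger minors vanish on $y(O)$. Some minor of size $M-\kappa$ is a nonzero analytic function of $\eta$, and its zero set is null. ∎

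*Proof of Corollary 1.* Let $r$ be the maximal rank. For almost every $\eta$, the parametric scores span an $r$-dimensional subspace of $\mathcal T_P$, and $\dim\mathcal T_P=\kappa$ by Theorem 2 and Lemma 3. If $\kappa=r$, the two spaces and hence the two bounds agree.

Suppose $\kappa>r$, and consider the estimands $p_z$. The functions $1\{Z=z\}/\sqrt{p_z}$ form an orthonormal basis of $L^2(P)$. So the bounds for these estimands, divided by $p_z$ and summed over $z$, total $\kappa$ for $V^{\mathrm u}$ and $r$ for Cramér–Rao. Hence the bounds differ for some $z$ on a set of positive measure. ∎

*Proof of Lemma 4.* Use the inner product $\langle t,t'\rangle=\sum_a\mu(a\mid x)t_at'_a/\sigma^2(x,a)$, and write $w=t'/\sigma^2$. Problem (3) minimizes $\langle t',t'\rangle$ subject to $\langle t',t\rangle=\sum_a\pi(a\mid x)t_a$ on $L$. Its solution is the representer $t^*\in L$ of this functional. For an orthonormal basis $(e_i)$ of $L$ we get $v_x(L,a)=\sum_ie_i(a)^2$, and (4) follows. ∎

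*Proof of Theorem 3.* We may take $P_\circ$ to have context law $\nu$ and a constant $f$. Call the proposed function $\psi$. It is centered, and it is square-integrable because $w=\pi/\mu$ is feasible in (3). We show that $\dot\Gamma-\psi\in\mathcal N_P$ and that $\psi\perp\mathcal N_P$.

*Step 1: $\dot\Gamma-\psi\in\mathcal N_P$.* In this step $f$ is a fixed function, namely the mean reward under $P$. Any bounded function of $(X,A)$ that is centered given $X$ is a control variate, because $\mu$ is known. Call these *action variates*. We have
$$\dot\Gamma-\psi=\big[\rho f(X,A)-\bar f(X)\big]+\frac{c_X(A)}{\mu(A\mid X)}\big(R-f(X,A)\big),\qquad c_x=\pi(\cdot\mid x)-\mu(\cdot\mid x)w_x .$$
The bracket is an action variate, and (3) says that $c_x\cdot t=0$ for $t\in L_x$. By dominated convergence, it suffices to treat the last term multiplied by $1_B(X)$. Here $B$ is either one atom of positive probability, or a set of non-atoms on which $c_x$ is bounded.

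Define $W\in\mathbb R^{\mathcal A}$ by $W_a=1\{A=a\}R/\mu(a\mid X)$. Up to an action variate, the term to be treated is
$$1_B(X)\;c_X\cdot(W-f(X)). \tag{7}$$
Under a member $P'$ of the model with mean reward $f'$, we have $\mathbb E_{P'}[W\mid X]=f'(X)$. If $B$ consists of non-atoms, then (7) is itself a control variate, since $f'(x)-f(x)\in\operatorname{Lin}(\mathcal F)$.

If $B=\{x\}$ is an atom, then $c_x=\nabla\Pi(f(x))$ for some polynomial $\Pi$ vanishing on $\mathcal F$. Write $\Pi(f(x)+t)=\sum_{k=1}^m\Pi_k(t,\dots,t)$, where $\Pi_k$ is $k$-linear. With $W_i$ computed from $Z_i$, set
$$h=\prod_{i=1}^m1\{X_i=x\}\ \sum_{k=1}^m\Pi_k\big(W_1-f(x),\dots,W_k-f(x)\big).$$
Then $\mathbb E_{P'}[h]=P'(X=x)^m\,\Pi(f'(x))=0$. Under $P$ only the term $k=1$ has a nonzero linear part, and $\dot h$ equals $P(X=x)^{m-1}$ times (7).

*Step 2: $\psi\perp\mathcal N_P$.* Let $h$ be a symmetric control variate of degree $m$. Let $\Lambda(x_{1:m};y_1,\dots,y_m)$ be its mean when the contexts are $x_1,\dots,x_m$ and observation $i$ has mean-reward vector $y_i$. This is affine in each $y_i$, with $\nu^m$-integrable coefficients.

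Fix a measurable map $f'$ into $\mathcal F$. The symmetric function $\Lambda(x_{1:m};f'(x_1),\dots,f'(x_m))$ integrates to zero against $\prod_iq(x_i)$ for every bounded density $q$, and so for every bounded $q\ge0$. Take $q=\sum_is_i1_{B_i}$ and extract the coefficient of $s_1\cdots s_m$. The integral over every measurable rectangle then vanishes, so
$$\Lambda(x_{1:m};f'(x_1),\dots,f'(x_m))=0\qquad\nu^m\text{-almost everywhere}. \tag{8}$$

Define
$$\lambda_x(y)=m\,\mathbb E\big[\Lambda(x,X_2,\dots,X_m;y,f(X_2),\dots,f(X_m))\big].$$
This is the mean of $\dot h(x,A,R)$ when the mean-reward vector is $y$. By (8), $\lambda_x(f(x))=0$ for almost every $x$. So $\mathbb E[\dot h\mid X]=0$, and $\lambda_x(f(x)+t)=b_x\cdot t$, where
$$b_x(a)=\mu(a\mid x)\big[\dot h(x,a,1)-\dot h(x,a,0)\big].$$
Writing $w_x=t_x^*/\sigma^2$ as in Lemma 4, we obtain $\mathbb E[\dot h\psi\mid X=x]=b_x\cdot t^*_x$. It remains to show that $b_x\perp L_x$ almost surely.

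Suppose $x$ is an atom of positive probability. Change $f$ at $x$ alone, to a value $y$. The mean of $h$ is then a polynomial in $y$ that vanishes on $\mathcal F$. Its gradient at $f(x)$ is $P(X=x)\,b_x$, so $b_x\perp\operatorname{Tan}(\mathcal F,f(x))$.

For non-atoms, fix $y\in\mathcal F$ and a countable algebra of Borel sets that separates points. For each $B$ in the algebra, apply (8) to the function equal to $y$ on $B$ and to $f$ elsewhere. For almost every $x_{1:m}$ in which $x_1$ is not an atom, $x_1$ differs from $x_2,\dots,x_m$. Some $B$ then contains $x_1$ and none of the others. Hence $\lambda_x(y)=0$ for almost every non-atom $x$. Applying this to finitely many $y$ that affinely span $\mathcal F$ gives $b_x\perp\operatorname{Lin}(\mathcal F)$. ∎

*Proof of Theorem 4.* Write $y_a$ for the function $u\mapsto g(u(a))$. Its domain is open and convex, so a polynomial relation that holds on a nonempty open subset holds everywhere. The *weight* of a slate is its number of entries different from 1. There are $M_j$ slates of weight at most $j$.

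(a) The space $\operatorname{Lin}(\mathcal F_g)$ contains all derivatives of positive order of $u\mapsto g\circ u$. At a constant $u=c$, the derivative in directions $u_1,\dots,u_j\in\mathcal H_1$ is $g^{(j)}(c)\,u_1\cdots u_j$. These products span $\mathcal H_j$. So $\operatorname{Lin}(\mathcal F_g)\supseteq\mathcal H_j$ whenever $g^{(j)}\not\equiv0$. If $g$ is not a polynomial, take $j=K$. If $g$ has degree $j$, then also $\mathcal F_g\subseteq\mathcal H_j$.

(b) The values of $u$ at the slates of weight at most one are coordinates on $\mathcal H_1$, and $g$ is locally invertible. So the corresponding $y_a$ are algebraically independent, and $\kappa\ge M_1$.

If $\kappa=M_1$, these functions and $y_{(2,2,1,\dots,1)}$ satisfy a nonzero polynomial equation. Fix all coordinates except $u(2,1,\dots,1)$ and $u(1,2,1,\dots,1)$. Choose the fixed values near a common constant, and so that the polynomial does not become zero. With $c=u(1,\dots,1)$, what remains is an algebraic addition theorem at $c$.

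Conversely, suppose there is an addition theorem at $c$, and put $\tilde g(z)=g(c+z)$. For linearly independent linear forms $\ell$ and $\ell'$, the functions $\tilde g(\ell)$ and $\tilde g(\ell')$ are algebraically independent near zero. So $\tilde g(\ell+\ell')$ is algebraic over them. Write $u(a)=c+z_0+\sum_{k:a_k\ne1}z_{k,a_k}$. By induction on the number of terms, each $y_a$ is algebraic over the $M_1$ functions $\tilde g(z_0)$ and $\tilde g(z_{k,b})$.

(c) Consider the *cube* of functions $g(z_0+\sum_{k\in S}z_k)$, $S\subseteq\{1,\dots,D+1\}$. In the coordinates just used, the $y_a$ are distinct vertices of a cube of dimension $M_1-1$. So if every cube is algebraically independent, then always $\kappa=|\mathcal A|$.

Otherwise fix $D$ for which the cube is dependent. Some vertex is then algebraic over the others. The substitutions $(z_0,z_k)\mapsto(z_0+z_k,-z_k)$ permute the vertices transitively, so this is true of every vertex.

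Order the slates by weight, breaking ties lexicographically. Call $a$ *free* if $y_a$ is not algebraic over the functions of earlier slates. The free slates give a transcendence basis, so there are $\kappa$ of them. Suppose $a$ has weight greater than $D$. Choose $D+1$ of its entries that differ from 1, and reset subsets of them to 1. This produces a copy of the cube in which all other vertices precede $a$. So $a$ is not free, and $\kappa\le M_D$.

For the last claim we count as in Kolchin (1964). Inserting an entry 1 at a fixed position maps slates of length $K$ to slates of length $K+1$. It preserves the order and the algebraic relations, so non-free slates stay non-free. Describe a slate of weight $j\le D$ by its sequence of entries other than 1, together with the lengths of the $j+1$ runs of ones around them. For each of the finitely many sequences, the non-free length vectors form an upward closed subset of $\mathbb N^{j+1}$, which defines a monomial ideal. The number of free vectors with sum $K-j$ is the Hilbert function of the quotient by this ideal. It is therefore a polynomial for large $K$.

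(d) Let $c_a=1+\sum_k(a_k-1)\prod_{l<k}d_l$. This is additive in $a$ and takes distinct positive integer values.

For the complementary log-log link $g(z)=1-\exp(-e^z)$, take $u(a)=c_a+\log s$. Then $1-y_a=\exp(-e^{c_a}s)$. The numbers $e^{c_a}$ are linearly independent over $\mathbb Q$, because $e$ is transcendental. So distinct monomials in the $1-y_a$ are distinct exponential functions of $s$, and are linearly independent.

For the probit link $\Phi$ we use the theorem of Ostrowski (1946). Let $\mathbb K$ be a field of meromorphic functions that contains $\mathbb C$ and is closed under differentiation. If meromorphic functions with derivatives in $\mathbb K$ are algebraically dependent over $\mathbb K$, then a nontrivial linear combination of them with constant coefficients lies in $\mathbb K$.

Let $\mathbb K$ be generated over $\mathbb C$ by $s$ and all $e^{\gamma s^2}$ with $\gamma$ real, and take $u(a)=c_as$. If $\kappa<|\mathcal A|$, then some nontrivial combination $\sum_a\alpha_a(1-\Phi(c_as))$ lies in $\mathbb K$. Let $c$ be the least $c_a$ with $\alpha_a\ne0$. As $s\to+\infty$, the combination is a nonzero multiple of $(1-\Phi(cs))(1+O(e^{-\epsilon s^2}))$ for some $\epsilon>0$.

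A nonzero element of $\mathbb K$ is a ratio of finite sums of polynomials times exponentials $e^{\gamma s^2}$. So it has the form $r(s)e^{\gamma s^2}(1+O(e^{-\epsilon' s^2}))$ with $r$ rational. It follows that the Mills ratio $(1-\Phi(s))/\Phi'(s)$, which is asymptotic to $1/s$, has the same asymptotic series as a rational function. That series would converge for large $s$. But it is $\sum_{j\ge0}(-1)^j(2j-1)!!\,s^{-2j-1}$, which diverges. Hence $\kappa=|\mathcal A|$.

For $g(z)=\exp(-z^j)$, a rational linear relation among the forms $u\mapsto u(a)^j$ gives a multiplicative relation among the $y_a$. Rationally independent forms give algebraically independent $y_a$, because exponentials of distinct forms are linearly independent, as one sees on a generic ray. So $\kappa$ is the rank of the forms over $\mathbb Q$. They have integer coefficients, so this equals their real rank, which is $\dim\operatorname{span}\{u^j:u\in\mathcal H_1\}=M_j$. ∎

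*Proof of Theorem 5.* Let $h$ be a symmetric control variate of degree $m$. The derivation of (8) applies to each $f'$ in the logistic model. Using rational parameters and then continuity, we find one null set outside which (8) holds for all parameters. Fix $x_{1:m}$ outside it with $x_1,\dots,x_m$ linearly independent over $\mathbb Q$. Almost every $x_{1:m}$ qualifies.

Take $u=0$ and $u'(a)=\sum_k\beta_{k,a_k}$, and put $E_{i,k,b}=\exp(x_i\beta_{k,b})$. The odds of $f'(x_i,a)$ are $\prod_kE_{i,k,a_k}$, so (8) is a rational equation in the $E_{i,k,b}$. Distinct monomials in these variables are exponentials of distinct linear forms in $\beta$. The variables are therefore algebraically independent, and the equation holds for all positive values of them.

Thus $\Lambda(x_{1:m};\cdot)$ vanishes on $\mathcal F_g^m$. It is affine in each argument, so by Theorem 4(a) it vanishes identically. Hence $h$ has mean zero for every reward function. Applying this to the symmetrization of $T-\Gamma$ proves the first claim. The control variates coincide with those of $\mathcal P((0,1)^{\mathcal A})$, so Theorem 3 gives the formula. ∎

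*Proof of Theorem 6.* We may take $P_\circ$ to have constant densities. Call the proposed function $\psi$. Its terms are bounded martingale differences, so the variance formula follows from the first claim. Hold $Q_t$, $\bar Q_t$ and $\omega_s$ fixed at their values under $P$. The DR statistic
$$\Gamma=\bar Q_1(X_1)+\sum_t\rho_{1:t}\,\varepsilon_t$$
is unbiased throughout the model, because it differs from $\sum_t\rho_{1:t}R_t$ by terms that are centered over the actions.

*Step 1: $\dot\Gamma-\psi\in\mathcal N_P$.* Grouping terms by the value of $\tau(t)$ gives
$$\dot\Gamma-\psi=\sum_{s=2}^H\ \sum_{x\text{ atom}}1\{X_s=x\}\,\big(\rho_{1:s-1}-\omega_s(x)\big)\,B_s,$$
where $B_s=\sum_{t\ge s}1\{X_{s+1},\dots,X_t\text{ are not atoms}\}\,\rho_{s:t}\,\varepsilon_t$. The sum converges in $L^2$.

Fix $s$ and $x$ with $P(X_s=x)>0$. Write $I=1\{X_s=x\}$ and $\alpha=\rho_{1:s-1}-\omega_s(x)$. With primes denoting a second trajectory, set
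$$h=I\,I'\,\alpha\,(B_s-B_s').$$
Under every member of the model, $\alpha$ and $B_s$ are independent given $X_s=x$. So $h$ is a control variate. Under $P$ we have $\mathbb E[I\alpha]=\mathbb E[IB_s]=0$, and therefore $\dot h=P(X_s=x)\,I\alpha B_s$.

*Step 2: $\psi\perp\mathcal N_P$.* Let $h$ be a control variate of degree $m$. For $u$ in a nonempty set $U$ of times, let $e_u$ be a bounded function of $(X_u,A_u,R_u,X_{u+1})$ that is centered given $(X_u,A_u)$. Replacing each $p_u$ by $p_u(1+\lambda_ue_u)$ stays in the model for small $\lambda_u$. So the polynomial $\mathbb E[h\prod_i\prod_u(1+\lambda_ue_u(Z_i))]$ vanishes identically. Its coefficient of $\prod_u\lambda_u$ gives
$$\mathbb E\Big[h\prod_{u\in U}\sum_{i=1}^me_u(Z_i)\Big]=0. \tag{9}$$
With $U=\{t\}$, this shows that $\dot h$ is orthogonal to $1\{\tau(t)=t\}\omega_t(X_t)\rho_t\varepsilon_t$. Perturbing the initial density in the same way handles $\bar Q_1(X_1)-\theta$.

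It remains to treat $\Psi=1\{\tau(t)=s\}\,\omega_s(X_s)\rho_{s:t}\varepsilon_t$ for $s<t$. We can write
$$\Psi=\prod_{u=s}^t\phi_u\prod_{u=s+1}^t1\{X_u\text{ is not an atom}\},$$
where $\phi_s=1\{\tau(s)=s\}\omega_s(X_s)\rho_s$, $\phi_t=\rho_t\varepsilon_t$, and $\phi_u=\rho_u$ for $s<u<t$. If $\nu$ is purely atomic, then $\Psi=0$.

Otherwise, let $\zeta_1,\zeta_2,\dots$ be Rademacher functions for the non-atomic part of $\nu$. They vanish on atoms, equal $\pm1$ elsewhere, and are orthogonal in $L^2(\nu)$. Products of $\zeta_k$ over a fixed nonempty set of distinct coordinates also form a bounded orthogonal sequence under the product measure. By Bessel's inequality and the density of $L^2$ in $L^1$, their integrals against any fixed integrable function tend to zero. Define
$$\tilde e_s=\phi_s\,\zeta_k(X_{s+1}),\qquad \tilde e_u=\zeta_k(X_u)\,\phi_u\,\zeta_k(X_{u+1})\ \ (s<u<t),\qquad \tilde e_t=\zeta_k(X_t)\,\phi_t .$$
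Apply (9) with $U=\{s,\dots,t\}$ and $e_u=\tilde e_u-\mathbb E[\tilde e_u\mid X_u,A_u]$. The subtracted term is zero for $u=t$. For $u<t$ it is bounded and tends to zero pointwise as $k\to\infty$. Hence
$$\sum_{i_s,\dots,i_t}\mathbb E\Big[h\prod_{u=s}^t\tilde e_u(Z_{i_u})\Big]\to0 .$$

For each $u$ with $s<u\le t$, the function $\zeta_k$ is evaluated at the time-$u$ states of trajectories $i_{u-1}$ and $i_u$. If $i_{u-1}=i_u$, the two factors multiply to the indicator of a non-atom, which does not depend on $k$. If not, they remain as factors in two distinct coordinates. So every term whose indices are not all equal tends to zero. The remaining terms do not depend on $k$, and they sum to $\sum_i\mathbb E[h\Psi(Z_i)]=\mathbb E[\dot h\Psi]$. This must therefore be zero. ∎
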